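\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\title{Multiclass Classification using dilute bandit feedback:\\
a corrected mistake bound with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the mistake bound stated by Batra and Manwani for MC-DBF,
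an online algorithm that proposes $m$ out of $k$ labels and is told only whether
one of them is right. We show that the bound is false for the algorithm as
published: for every $1<m<k$ and every exploration rate, it fails on a linearly
separable sequence in the plane. We then add one step to the algorithm, which
averages the rows of the update that belong to the $m$ top-scoring labels. For the
corrected algorithm, a short Perceptron argument gives the stated inequality, with
the same hypotheses and constants, and with several of its terms removed. Changing
the exploration rule as well improves the rate from
$\mathcal{O}(T^{1-\frac{1}{m+2}})$ to $\mathcal{O}(T^{2/3})$.
\end{abstract}

\section{Introduction}

An online multiclass learner with full information sees the correct label after
every prediction. Its mistakes can be bounded by the Perceptron argument of
\citet{novikoff}, which \citet{crammer} extend to a family of multiclass updates.
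With bandit feedback, the learner finds out only whether its guess was right.
\citet{kakade} handle this case with the Banditron, which follows an unbiased
estimate of the Perceptron update; see also \citet[Theorem~4.7]{bubeck}.

\citet{batra} introduce diluted bandit feedback, in which the guess is a set of $m$
labels. They propose the algorithm MC-DBF, and their main result (Theorem~6) is a
mistake bound modelled on that of the Banditron. Subset queries have since been
studied for i.i.d.\ data. \citet{cabannes} use them to form stochastic gradients,
\citet{su} to form unbiased risk estimates, and \citet{hutton} bound their PAC
sample complexity. We know of no other proof, and no correction, of the bound for
MC-DBF.

That bound cannot be proved as it stands, because it is false. The Perceptron
argument relies on an update whose mean is zero when the prediction is correct,
and MC-DBF loses this property once $m>1$. Our positive results therefore concern
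an algorithm with one extra step. The contributions are as follows.
\begin{itemize}
\item We restore the missing property by an orthogonal projection, which we call
pooling. With the sampler, estimator, loss and constants of \citet{batra}
unchanged, we prove a stronger form of their inequality
(Theorem~\ref{thm:main} and Corollary~\ref{cor:constants}).
\item We bound the mistakes of the sets actually played, and obtain the rate
$T^{2/3}$ for every $m$ with a simpler sampler (Corollary~\ref{cor:played}).
\item We show that, without pooling, the inequality fails for all $1<m<k$ and all
$\gamma\in(0,1)$ (Theorem~\ref{thm:counter} and Corollary~\ref{cor:false}).
\end{itemize}

The outline of the upper bound is that of \citet{novikoff} and \citet{kakade}. The
estimator and its unbiasedness are due to \citet{batra}. What we add is the
projection, the counterexample and a shorter analysis. One variance identity takes
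the place of their case-by-case calculation of the second moment. The resulting
estimate does not involve the number of mistakes, so there is no quadratic
inequality to solve at the end. Everything we use is proved in the supplementary
material.

\section{Problem Setting: Diluted Bandit Feedback}

Fix integers $1\le m<k$ and a sequence $(\x^1,y^1),\dots,(\x^T,y^T)$ with
$\x^t\in\R^d$, $\|\x^t\|\le1$ and $y^t\in[k]$. In round $t$ the learner sees $\x^t$,
plays $m$ distinct labels $\tilde Y^t$, and is given the bit
$\I\{y^t\in\tilde Y^t\}$.

The learner keeps a matrix $W^t\in\R^{k\times d}$. Let $\hat Y(\x,W)$ be the set of
indices of the $m$ largest entries of $W\x$, with ties broken by any rule, and write
$\hat Y^t=\hat Y(\x^t,W^t)$. The mistakes of the classifier and of the played sets
are
\[
\hat M=\sum_{t=1}^T\I\{y^t\notin\hat Y^t\},\qquad
\tilde M=\sum_{t=1}^T\I\{y^t\notin\tilde Y^t\}.
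\]
The theorem of \citet{batra} is about $\hat M$. It compares the learner with an
arbitrary $W^*\in\R^{k\times d}$ through the average hinge loss
\[
L_{avg}(W,(\x,y))=\Big[1-(W\x)_y+\frac1m\sum_{i\in\hat Y(\x,W)}(W\x)_i\Big]_+ ,
\]
using the quantities $R_T=\sum_{t=1}^TL_{avg}(W^*,(\x^t,y^t))$ and $D=2\|W^*\|_F^2$.

We write $\e_y$ for a standard basis vector of $\R^k$, $\one_A$ for the indicator
vector of $A$, and $\one=\one_{[k]}$. Matrices carry the Frobenius inner product.
The symbol $\E_t$ denotes expectation given everything that precedes the draw of
$\tilde Y^t$, including $W^t$ and $\hat Y^t$.

\section{Proposed Approach}

The correction is easiest to see when the label is known, so we begin there.

\subsection{Pooling the Top Labels: A Full Information Approach}

Let $\bu^t=\one_{\hat Y^t}/m$. The full information update behind MC-DBF is
\[
U^t=(\e_{y^t}-\bu^t)(\x^t)^\top .
\]
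For $m>1$ the vector $\e_{y^t}-\bu^t$ is never zero. Even on a correct round it moves
weight between the labels of $\hat Y^t$. Pooling removes this movement.

\begin{definition}
{\bf Pooling:} For a set $Y$ of $m$ labels, the map $\Pi_Y:\R^k\to\R^k$ replaces the
coordinates in $Y$ by their average and keeps the other coordinates.
\end{definition}

This is the orthogonal projection onto the vectors that are constant on $Y$, so it
does not increase norms. The pooled update satisfies the two inequalities needed
for a Perceptron argument.

\begin{lemma}\label{lem:pool}
Let $V^t=\Pi_{\hat Y^t}U^t$. Then
\[
\langle W^t,V^t\rangle\le0
\qquad\text{and}\qquad
\langle W^*,V^t\rangle\ge\I\{y^t\notin\hat Y^t\}-L_{avg}(W^*,(\x^t,y^t)).
\]
\end{lemma}

In fact $V^t=\I\{y^t\notin\hat Y^t\}\,U^t$, which is an ultraconservative update in
the sense of \citet{crammer}. A learner with diluted feedback cannot always evaluate
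this indicator. It can always apply $\Pi_{\hat Y^t}$, which is linear and does not
depend on $y^t$.

\subsection{Pooled MC-DBF: Learning with Diluted Bandit Feedback}

Let $\mathbb S$ be the set of ordered $m$-tuples of distinct
labels.\footnote{\citet{batra} call the elements of $\mathbb S$ subsets. Their
formula for $Z$, their constant $\tau_1$ and their proof of unbiasedness all treat
them as ordered, and we do the same.}
It has $N=k!/(k-m)!$ elements, and $n=mN/k$ of them contain any given label. Put
\begin{equation}\label{eq:tau}
\tau_1=\frac{m\,(k-2)!}{(k-m-1)!},\qquad \tau_2=\frac{m-1}{k-m},
\qquad\text{so that}\qquad
\frac n{\tau_1}=\frac{k-1}{k-m}=1+\tau_2 .
\end{equation}
In round $t$ the learner draws $\tilde Y^t$ from a distribution $Z^t$ on $\mathbb S$.
We say that the sampler has \emph{floor} $z>0$ if $Z^t(A)\ge z$ always holds for all
$A\in\mathbb S$. We consider two samplers, each with a parameter $\gamma\in(0,1)$.
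\begin{itemize}
\item The \emph{sequential sampler} is that of MC-DBF. It gives label $r$ the weight
$(1-\gamma)u^t_r+\gamma/k$ and draws $m$ labels without replacement, in proportion to
their weights. The weights sum to one, so at each draw every remaining label has
probability at least $\gamma/k$. Hence $(\gamma/k)^m$ is a floor.
\item The \emph{mixture sampler} explores as the Banditron does. With probability
$\gamma$ it plays a uniform element of $\mathbb S$, and otherwise it plays $\hat Y^t$
in increasing order. Hence $\gamma/N$ is a floor.
\end{itemize}
From the feedback bit, the learner computes
\begin{equation}\label{eq:est}
\h^t=\frac{\I\{y^t\in\tilde Y^t\}}{\tau_1Z^t(\tilde Y^t)}\,\one_{\tilde Y^t},
\qquad
\g^t=\h^t-\tau_2\one-\bu^t .
\end{equation}
MC-DBF starts from $W^1=0$, uses the sequential sampler, and sets
$W^{t+1}=W^t+\g^t(\x^t)^\top$. Algorithm~\ref{alg} pools $\g^t$ before the update.
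For $m=1$, pooling changes nothing.

\begin{algorithm}[t]
Input: a sampler with floor $z$ (by default, the sequential sampler)\;
Set $W^1=0$\;
\For{$t=1,\dots,T$}{
Observe $\x^t$ and form $\hat Y^t$\;
Play $\tilde Y^t\sim Z^t$ and observe $\I\{y^t\in\tilde Y^t\}$\;
Form $\g^t$ by Eq.~\eqref{eq:est}\;
Set $W^{t+1}=W^t+(\Pi_{\hat Y^t}\g^t)(\x^t)^\top$\;
}
\caption{Pooled MC-DBF}\label{alg}
\end{algorithm}

\section{Mistake Bound Analysis of Pooled MC-DBF}

Theorem~6 of \citet{batra} asserts that, for every sequence and every $W^*$, MC-DBF
satisfies
\begin{equation}\label{eq:claim}
\E[\hat M]\le R_T+\sqrt{\frac{\lambda_1DR_T}2}
+3\max\bigg(\frac{\lambda_1D}2,\sqrt{\frac{(\lambda_2+1)DT}2}\bigg)+\gamma T,
\end{equation}
where
\[
\lambda_1=\frac2{\tau_1},\qquad
\lambda_2=\Lambda-\frac{2(m\tau_2+1)}{\tau_1}+k\tau_2^2+\frac1m+2\tau_2,\qquad
\Lambda=\frac{mk^mN}{\gamma^m\tau_1^2}.
\]
To prove this inequality for Algorithm~\ref{alg}, we need only the first two moments
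of $\g^t$. They hold however $W^t$ was obtained.

\begin{lemma}\label{lem:moments}
For a sampler with floor $z$,
\[
\E_t[\g^t]=\e_{y^t}-\bu^t
\qquad\text{and}\qquad
\E_t\|\g^t\|^2\le\lambda:=1+\frac{mn}{\tau_1^2z}.
\]
\end{lemma}

Together with Lemma~\ref{lem:pool}, this gives the mistake bound.

\begin{theorem}\label{thm:main}
Let $1\le m<k$, and let $(\x^1,y^1),\dots,(\x^T,y^T)$ be any sequence with
$\|\x^t\|\le1$ and $y^t\in[k]$. For every $W^*\in\R^{k\times d}$,
Algorithm~\ref{alg} with a sampler of floor $z$ satisfies
\[
\E[\hat M]\le R_T+\sqrt{\frac{\lambda DT}2}.
\]
\end{theorem}

\begin{corollary}\label{cor:constants}
For every $\gamma\in(0,1)$ and either of the two samplers, $\lambda\le\lambda_2+1$.
Thus Algorithm~\ref{alg} satisfies $\E[\hat M]\le R_T+\sqrt{(\lambda_2+1)DT/2}$, and
in particular it satisfies \eqref{eq:claim}.
\end{corollary}

No term $\gamma T$ is needed, because $\hat M$ does not charge for exploration. The
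cost of exploration appears when we count the played sets. In the rates below, $k$,
$m$ and $D$ are fixed and $T\ge2$.

\begin{corollary}\label{cor:played}
Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item With the sequential sampler,
\[
\E[\tilde M]\le R_T+\sqrt{\frac{(\lambda_2+1)DT}2}+m\gamma T .
\]
For $\gamma=T^{-1/(m+2)}$, both $\E[\hat M]$ and $\E[\tilde M]$ are at most
$R_T+\mathcal O(T^{1-\frac1{m+2}})$.
\item With the mixture sampler,
\[
\E[\tilde M]\le R_T+\sqrt{\Big(1+\frac{k(1+\tau_2)^2}{\gamma}\Big)\frac{DT}2}+\gamma T,
\]
which is at most the right side of \eqref{eq:claim}. For $\gamma=T^{-1/3}$, both
$\E[\hat M]$ and $\E[\tilde M]$ are at most $R_T+\mathcal O(T^{2/3})$.
\end{enumerate}
\end{corollary}

Call the sequence \emph{linearly separable} if some $W^*$ scores the true label at
least $1$ above every other label in every round. For $m\ge2$, the matrix $2W^*$ then
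has loss at most $[1-2(m-1)/m]_+=0$ in every round. So the rates above hold with
$R_T=0$. This recovers Corollaries~8 and~9 of \citet{batra} for the pooled algorithm
in the diluted case $1<m<k$.

\section{A Counterexample for MC-DBF without Pooling}

For $m=1$ we have $L_{avg}\ge1$, so $R_T\ge T$ and \eqref{eq:claim} holds trivially.
For larger $m$, the published proof uses the inequality
$\langle W^t,U^t\rangle\le1$, attributed there to Cauchy--Schwarz. But $W^t$ is not
bounded, and this inner product can grow linearly in $t$.

The growth can be exploited with two instances and a single label. For
$0<\varepsilon\le1/16$, let $T_0=\lceil8\varepsilon T\rceil$ and
\begin{equation}\label{eq:seq}
y^t=1\ \text{ for all }t,\qquad
\x^t=\begin{cases}
\ba=(1,0)^\top,& t\le T_0,\\
\bb=(-\varepsilon,\varepsilon)^\top,& t>T_0.
\end{cases}
\end{equation}
Let $W^*$ have first row $(2,\,2+2/\varepsilon)$ and all other rows zero. Then
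$W^*\ba=W^*\bb=2\e_1$. The sequence is therefore linearly separable, $R_T=0$ for
$m\ge2$, and $D$ does not depend on $T$.

During the first phase MC-DBF keeps raising the score of label~$1$ on $\ba$, even
when it predicts correctly. This pushes label~$1$ to the bottom of the ranking on
$\bb$, and the second phase is too short to undo the damage.

\begin{theorem}\label{thm:counter}
Let $1<m<k$ and $\gamma\in(0,1)$, and let $\lambda$ be as in
Lemma~\ref{lem:moments} with $z=(\gamma/k)^m$. On the sequence \eqref{eq:seq}, under
any tie-breaking rule, MC-DBF satisfies
\[
\E[\hat M]\ge(1-8\varepsilon)T-1-\frac{2m\lambda}{\varepsilon^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:false}
Let $1<m<k$. The following hold for MC-DBF.
\begin{enumerate}
\item For every $\gamma\in(0,1)$ and all large $T$, inequality \eqref{eq:claim} fails
on a linearly separable sequence.
\item With the tuning $\gamma=\Theta(T^{-1/(m+2)})$, there are sequences with $R_T=0$
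and constant $D$ on which $\E[\hat M]\ge T/2-o(T)$.
\item Inequality \eqref{eq:claim} is also false with $\tilde M$ in place of $\hat M$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The published mistake bound for MC-DBF fails whenever $1<m<k$, because the mean
update does not vanish on correct rounds. Averaging $m$ rows of the update removes
this defect without increasing the norm of the update. The claimed inequality then
follows, in a stronger form, from two moments of the estimator and the Perceptron
argument. We do not claim that the resulting rate $T^{2/3}$ is optimal.

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proof of Lemma~\ref{lem:pool}}

Pooling fixes $\bu^t$. If $y^t\in\hat Y^t$, it sends $\e_{y^t}$ to $\bu^t$. Then
$V^t=0$, and both inequalities hold because $L_{avg}\ge0$.

If $y^t\notin\hat Y^t$, pooling also fixes $\e_{y^t}$. Then $V^t=U^t$, and for every
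matrix $W$,
\[
\langle W,V^t\rangle=(W\x^t)_{y^t}-\frac1m\sum_{i\in\hat Y^t}(W\x^t)_i .
\]
For $W=W^t$ this is at most $0$, since each label of $\hat Y^t$ scores at least as
high as $y^t$. For $W=W^*$ it is at least $1-L_{avg}(W^*,(\x^t,y^t))$, since the
average of any $m$ entries of $W^*\x^t$ is at most the average of the $m$
largest.\qed

\section{Proof of Lemma~\ref{lem:moments}}

We drop the superscript $t$. There are $n$ tuples that contain $y$. By symmetry,
each other label lies in a fraction $(m-1)/(k-1)$ of them. So \eqref{eq:tau} and
\eqref{eq:est} give
\[
\E_t[\h]=\frac1{\tau_1}\sum_{A\ni y}\one_A=\e_y+\tau_2\one,
\qquad
\E_t\|\h\|^2=\sum_{A\ni y}\frac m{\tau_1^2Z(A)}\le\frac{mn}{\tau_1^2z}.
\]
The first identity gives $\E_t[\g]=\e_y-\bu$. Given the past, $\g$ and $\h$ differ by
a constant vector, so they have the same variance. Hence
\[
\E_t\|\g\|^2=\E_t\|\h\|^2-\|\e_y+\tau_2\one\|^2+\|\e_y-\bu\|^2
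\le\frac{mn}{\tau_1^2z}-1+2=\lambda,
\]
as required.\qed

\section{Proof of Theorem~\ref{thm:main}}

Pooling is linear and does not increase norms, and $\|\x^t\|\le1$. So
Lemma~\ref{lem:moments} gives
\[
\E_t[W^{t+1}-W^t]=V^t,\qquad \E_t\|W^{t+1}-W^t\|_F^2\le\lambda .
\]
By the first inequality of Lemma~\ref{lem:pool},
\[
\E_t\|W^{t+1}\|_F^2\le\|W^t\|_F^2+2\langle W^t,V^t\rangle+\lambda
\le\|W^t\|_F^2+\lambda .
\]
Since $W^1=0$, we get $\E\|W^{T+1}\|_F^2\le\lambda T$. The second inequality of
Lemma~\ref{lem:pool}, followed by Cauchy--Schwarz, now gives
\[
\E[\hat M]-R_T\le\sum_{t=1}^T\E\langle W^*,V^t\rangle
=\E\langle W^*,W^{T+1}\rangle
\le\|W^*\|_F\sqrt{\lambda T}.
\]
This is the claim, because $\|W^*\|_F=\sqrt{D/2}$.\qed

\section{Proof of Corollary~\ref{cor:constants}}

Since $\gamma/N\ge(\gamma/k)^m$, it is enough to treat $z=(\gamma/k)^m$, for which
$\lambda=1+m\Lambda/k$. From $k^m\ge N$ and $\tau_1\le n$ we get
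$\Lambda\ge mN^2/n^2=k^2/m\ge k$. Therefore $\lambda\le(m+1)\Lambda/k\le\Lambda$.
Finally, $\tau_1\ge m$ gives $2(m\tau_2+1)/\tau_1\le2\tau_2+2/m$, and so
$\lambda_2+1\ge\Lambda+1-1/m\ge\Lambda$.\qed

\section{Proof of Corollary~\ref{cor:played}}

\begin{enumerate}
\item Before each draw of the sequential sampler, some label of $\hat Y^t$ remains,
and its weight is at least $(1-\gamma)/m$. The labels outside $\hat Y^t$ have total
weight at most $\gamma$. So the draw falls outside $\hat Y^t$ with probability at most
\[
\frac{\gamma}{\gamma+(1-\gamma)/m}\le m\gamma .
\]
The expected number of labels of $\hat Y^t$ missing from $\tilde Y^t$ is thus at most
$m^2\gamma$. By symmetry, each of them is missing with probability at most $m\gamma$.
Hence $\E[\tilde M]\le\E[\hat M]+m\gamma T$, and Corollary~\ref{cor:constants}
applies. The rate follows from $\lambda_2=\mathcal O(\gamma^{-m})$.

\item The mixture sampler plays $\hat Y^t$ with probability at least $1-\gamma$, so
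$\E[\tilde M]\le\E[\hat M]+\gamma T$. With $z=\gamma/N$, the identity $mN=kn$ and
\eqref{eq:tau} give
\[
\lambda=1+\frac{kn^2}{\gamma\tau_1^2}=1+\frac{k(1+\tau_2)^2}{\gamma}.
\]
Theorem~\ref{thm:main} gives the bound and the rate.
Corollary~\ref{cor:constants} gives the comparison with \eqref{eq:claim}.\qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:counter}}

Fix a round $t$ with $T_0<t\le T$ and a label $r\ne1$. Put
$c_s=\langle\x^s,\bb\rangle$. This equals $-\varepsilon$ for $s\le T_0$ and
$2\varepsilon^2$ afterwards, so $|c_s|\le\varepsilon$. MC-DBF has
$W^t=\sum_{s<t}\g^s(\x^s)^\top$, so the lead of label $1$ over label $r$ in round $t$
is
\[
G=(W^t\bb)_1-(W^t\bb)_r=\sum_{s<t}c_s(g^s_1-g^s_r).
\]

\paragraph{Drift.} By Lemma~\ref{lem:moments} and $m\ge2$, whatever the set
$\hat Y^s$ is,
\[
\delta_s:=\E_s[g^s_1-g^s_r]=1-u^s_1+u^s_r\in\big[\tfrac12,\tfrac32\big].
\]
On every run of the algorithm we therefore have
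\[
\sum_{s<t}c_s\delta_s\le-\frac{\varepsilon T_0}2+3\varepsilon^2T\le-\varepsilon^2T .
\]

\paragraph{Noise.} The remainder $\xi=\sum_{s<t}c_s(g^s_1-g^s_r-\delta_s)$ is a sum of
martingale differences. Since $(g^s_1-g^s_r)^2\le2\|\g^s\|^2$, each of them has second
moment at most $2\varepsilon^2\lambda$. So $\E[\xi^2]\le2\varepsilon^2\lambda T$, and
Chebyshev's inequality gives
\[
\Pr(G\ge0)\le\Pr(\xi\ge\varepsilon^2T)\le\frac{2\lambda}{\varepsilon^2T}.
\]

\paragraph{Counting mistakes.} If each of the labels $2,\dots,m+1$ scores strictly
higher than label $1$, then $1\notin\hat Y^t$. A union bound gives
$\Pr(1\in\hat Y^t)\le2m\lambda/(\varepsilon^2T)$. Summing over $T_0<t\le T$ yields
$\E[\hat M]\ge T-T_0-2m\lambda/\varepsilon^2$, and $T_0\le8\varepsilon T+1$.\qed

\section{Proof of Corollary~\ref{cor:false}}

We use the sequence \eqref{eq:seq} and the matrix $W^*$ given after it. For fixed
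$\gamma$ and $\varepsilon$, the number $\lambda$ is constant and the right side of
\eqref{eq:claim} is $\gamma T+\mathcal O(\sqrt T)$.
\begin{enumerate}
\item Take $\varepsilon=(1-\gamma)/16$. Theorem~\ref{thm:counter} gives
$\E[\hat M]\ge\frac{1+\gamma}2T-\mathcal O(1)$, and $\frac{1+\gamma}2>\gamma$.

\item Take $\varepsilon=1/16$. With this tuning,
$\lambda=\mathcal O(T^{m/(m+2)})=o(T)$. Theorem~\ref{thm:counter} then gives
$\E[\hat M]\ge T/2-o(T)$.

\item Before each draw of the sequential sampler some label of $\hat Y^t$ remains, so
the remaining weight is at least $(1-\gamma)/m+\gamma/k\ge1/k$. A given label outside
$\hat Y^t$ has weight $\gamma/k$, so each draw picks it with probability at most
$\gamma$. Hence $\E[\tilde M]\ge(1-m\gamma)\E[\hat M]$. For $\gamma=1/(4m)$ and
$\varepsilon=1/16$, this is at least $3T/8-\mathcal O(1)$, whereas
$\gamma T\le T/8$.\qed
\end{enumerate}

\end{document}
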